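\documentclass[pre,aps,onecolumn]{revtex4-1}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\begin{document}

\title{A short derivation of the mean coordination time in the co-action minority game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Rajpal and Dhar proposed a strategy which, if followed by all $2N+1$ agents of the co-action minority game, leads to a cyclic state where everyone wins on $N$ days out of $2N+1$. We give a short proof that the mean time needed is $(N/\ln 2)\,\Phi(\log_2 N)+o(N)$, where $\Phi$ is an explicit function of period $1$ and mean $1$. The dominant part of this time is expanded exactly in a Fourier series at fixed $N$. One beta integral gives all the coefficients, and their limit is the product that defines the Gamma function. No generating function, contour integral or Poissonization is needed. The leading oscillation has relative amplitude about $1.08\times10^{-6}$, as is known from the theory of tries. This corrects the value $7\times10^{-11}$ stated by Rajpal and Dhar, which we show to be the amplitude for their generating function.
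\end{abstract}

\maketitle

\section{Introduction}

In the Minority Game of Challet and Zhang~\cite{cz}, an odd number of agents choose repeatedly between two options, and those who make the less popular choice are rewarded. Sasidevan and Dhar~\cite{sd} introduced the co-action version, in which the agents are fully rational. Rajpal and Dhar~\cite{rd} then showed how such agents, without talking to one another, can reach a periodic schedule that shares the largest possible payoff equally. Their main result is that the mean time $\mathcal T_N$ taken by $2N+1$ agents grows as $N/\ln2$, multiplied by a factor with very small log-periodic oscillations. They derived it from a functional equation for a generating function.

In this paper, we prove this result in the following form. Put $\omega=2\pi/\ln2$ and $\chi_m=im\omega$. If all agents follow the strategy, then for every $N\ge2$,
\begin{equation}
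\mathcal T_N=\langle\tau\rangle-1+\frac{N+1}{\ln2}\sum_{m=-\infty}^{\infty}\frac{1}{1-\chi_m}\prod_{j=1}^{N}\frac{j}{j+\chi_m},
\label{main1}
\end{equation}
where $\langle\tau\rangle\le\lceil\log_2\log_2N\rceil+5$ is the mean duration of a preliminary stage. As $N\to\infty$,
\begin{equation}
\mathcal T_N=\frac{N}{\ln2}\Big[1+\sum_{m=1}^{\infty}\alpha_m\cos(2\pi m\log_2N-\phi_m)+o(1)\Big],
\qquad
\alpha_me^{i\phi_m}=\frac{2\,\Gamma(1+\chi_m)}{1-\chi_m}.
\label{main2}
\end{equation}
The leading amplitude is $\alpha_1\approx1.08\times10^{-6}$, and the other amplitudes add up to less than $10^{-12}$.

Equation (\ref{main2}) is a corrected version of the statement in~\cite{rd}, which has no phase and gives the leading amplitude as $8\pi^2(\ln2)^{-2}\exp(-2\pi^2/\ln2)\approx7\times10^{-11}$. That value is incorrect for $\mathcal T_N$. It does describe the oscillations of the generating function, and we prove this too.

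The asymptotic law behind Equation (\ref{main2}) is much older than the game. The main stage of the strategy is the binary splitting protocol of Capetanakis~\cite{cap} and of Tsybakov and Mikhailov~\cite{tm}, and its duration is the number of internal nodes of a random trie. The classical analysis, due to Knuth and de Bruijn~\cite{knuth}, uses an exponential approximation, a Mellin transform and residues. Exact series like that in Equation (\ref{main1}) are known from Rice's contour integrals~\cite{knuth,fs}, and Janssen and de Jong~\cite{jj} applied Fourier analysis to such protocols. The simplest proofs known to us are those of Robert~\cite{robert} and Janson~\cite{janson}. Both avoid complex analysis, but both replace the number of agents by a Poisson random variable and later undo this replacement.

What we contribute is a shorter proof. We use the same counting of words and the same integration by parts as Janson, and, like Rajpal and Dhar, we use Poisson summation. The simplification is to do this with the number of agents held fixed, before any transform or limit. The summation is then exact. A single bound on its terms justifies both the expansion and the passage to large $N$. The whole argument for the main stage is contained in Equations (\ref{count})--(\ref{limit}). We also give a short proof of the bound on $\langle\tau\rangle$, whose order was estimated heuristically in~\cite{dsc,rd}.

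Sections~\ref{s2}, \ref{s3} and \ref{s4} recall from~\cite{rd} the game, the cyclic state and the strategy. Section~\ref{s5} contains the proofs. In Section~\ref{s6}, we compare the argument with earlier ones and comment on the smallness of the amplitude.

\section{The Model}
\label{s2}

Each day, each of $2N+1$ agents goes to one of two restaurants. We take $N\ge2$. An agent earns $1$ if her restaurant has at most $N$ customers, and $0$ otherwise. The attendances are announced at the end of the day. An agent knows $N$, all past attendances and her own past choices, and has a private source of randomness, independent of those of the others. There is no other communication. Her aim is to maximize her expected payoff per day in the long run. We write $\langle\cdot\rangle$ for expectation values.

\section{The Optimal Cyclic State}
\label{s3}

There are at most $N$ winners on any day, so the daily payoff averaged over the agents cannot exceed $N/(2N+1)$. All agents can attain this value once they hold suitable identification numbers (IDs).

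Suppose that $N$ agents hold the ID $0$ and sit in one restaurant, which we call A, and that the others hold the IDs $1,\dots,N+1$. Label the days cyclically by $1,\dots,2N+1$. The agents with ID $0$ never leave A. The agent with ID $r\ge1$ goes to A on day $2r-1$, and to the other restaurant on all other days. Then the agents with ID $0$ win on the $N$ even days, and each remaining agent wins on $N$ of the $N+1$ odd days. Reaching an optimal cyclic state thus reduces to distributing the IDs.

\section{The Coordination Strategy}
\label{s4}

The strategy has two stages. As in~\cite{rd}, we assume that every agent follows it. We do not address why rational agents would select it, or whether a faster one exists.

The first stage is a version of the rule of Dhar, Sasidevan and Chakrabarti~\cite{dsc}. On day $1$, everyone picks a restaurant by tossing a fair coin. Whenever the attendances are $N-\Delta$ and $N+1+\Delta$ with $\Delta\ge1$, each agent of the majority switches on the next day with probability $\Delta/(N+1+\Delta)$, and the minority stays. The stage ends on the first day $\tau$ with $\Delta=0$. The $N$ agents then in the minority take the ID $0$.

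The second stage works with groups. A group consists of agents in the same restaurant, and owns a block of consecutive IDs, one for each member. Initially there is one group of $N+1$ agents, which owns $1,\dots,N+1$. A group with at most one member needs no time: its member, if there is one, takes the ID. A larger group uses one day, on which each member tosses a fair coin to decide whether to switch, while all other agents stay. Those who switch and those who do not form two new groups, one of which may be empty. The change in attendance tells everyone their sizes. The smaller group (in a tie, the one that switched) receives the lower part of the block and is treated completely by the same rule. The other group is treated next, with the rest of the block.

All agents can follow this procedure from the attendances, so they know when it ends and can start the cycle together. Let $T_n$ be its mean duration for an initial group of $n$ agents. The mean time to reach the cyclic state is
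\begin{equation}
\mathcal T_N=\langle\tau\rangle+T_{N+1}.
\label{total}
\end{equation}

\section{Mean Time to Reach the Cyclic State}
\label{s5}

We begin with the first stage. Let $\Delta_t$ be the value of $\Delta$ on day $t$, with $\Delta_t=0$ for $t\ge\tau$, and put $d_t=\langle\Delta_t\rangle$. Given $\Delta_t\ge1$, the number of agents who switch is binomial with mean $\Delta_t$. Write it as $\Delta_t+Z$, so that $Z$ has mean $0$ and variance at most $\Delta_t$. The new attendances are $N+Z$ and $N+1-Z$. Hence $\Delta_{t+1}$ is either $-Z$ or $Z-1$, and in both cases $\Delta_{t+1}(\Delta_{t+1}+1)=Z^2-Z$. Averaging gives
\begin{equation}
\langle\Delta_{t+1}(\Delta_{t+1}+1)\rangle\le d_t .
\end{equation}
As $\Delta_{t+1}$ is a non-negative integer, the left side is at least $d_{t+1}^2$ and at least $2d_{t+1}$. Since $d_1\le N$, the first bound gives $d_{K+1}\le2$ for $K=\lceil\log_2\log_2N\rceil$. The second shows that $d_t$ at least halves each day. Using ${\rm Prob}(\tau>t)\le d_t$, we get
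\begin{equation}
\langle\tau\rangle\le K+1+\sum_{t\ge K+1}d_t\le K+5.
\label{stage1}
\end{equation}

We turn to the second stage, and fix $n\ge2$. Imagine that each of the $n$ agents writes down her infinite sequence of coin tosses in advance. A group formed after $k$ tosses consists of the agents whose sequences begin with a given word of length $k$. So exactly one day is spent for each word, including the empty one, that begins at least two of the sequences. There are $2^k$ words of length $k$, and therefore
\begin{equation}
T_n=\sum_{k=0}^{\infty}2^k\,p_n(2^{-k}),\qquad p_n(u)=1-(1-u)^n-nu(1-u)^{n-1}.
\label{count}
\end{equation}
Here $p_n(u)$ is the probability of at least two successes in $n$ trials of success probability $u$. It satisfies $p_n'(u)=n(n-1)u(1-u)^{n-2}$, $p_n(u)\le n^2u^2$ and $p_n(1)=1$.

Set $p_n(u)=1$ for $u>1$, and define
\begin{equation}
F(x)=\sum_{k=-\infty}^{\infty}2^{k+x}\,p_n(2^{-k-x}).
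\label{F}
\end{equation}
The terms are $O(2^{-|k|})$, uniformly for bounded $x$, so $F$ is continuous and has period $1$. At $x=0$, the terms with $k<0$ add up to $\frac12+\frac14+\cdots=1$. Thus $F(0)=T_n+1$.

To find the Fourier coefficients of $F$, substitute $u=2^{-k-x}$ in the $k$th term, so that $e^{-2\pi imx}=u^{\chi_m}$. Then integrate by parts. The boundary terms vanish because $p_n(u)/u\to0$ at $0$ and at $\infty$, and we are left with a beta integral:
\begin{align}
\ln2\int_0^1F(x)\,e^{-2\pi imx}\,dx&=\int_0^\infty p_n(u)\,u^{\chi_m-2}\,du\nonumber\\
&=\frac{n(n-1)}{1-\chi_m}\int_0^1u^{\chi_m}(1-u)^{n-2}\,du
=\frac{n}{1-\chi_m}\prod_{j=1}^{n-1}\frac{j}{j+\chi_m}.
\label{beta}
\end{align}
Since $\chi_m$ is imaginary, every factor of the product has modulus at most $1$. Keeping only the factor $j=1$ gives
\begin{equation}
\bigg|\frac{1}{1-\chi_m}\prod_{j=1}^{n-1}\frac{j}{j+\chi_m}\bigg|\le\frac{1}{1+m^2\omega^2}.
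\label{bound}
\end{equation}
A continuous periodic function with absolutely summable Fourier coefficients equals its Fourier series at every point. Taking $x=0$, we obtain the exact formula
\begin{equation}
T_n+1=\frac{n}{\ln2}\sum_{m=-\infty}^{\infty}\frac{1}{1-\chi_m}\prod_{j=1}^{n-1}\frac{j}{j+\chi_m}.
\label{exact}
\end{equation}

Now let $n\to\infty$. The Euler--Gauss definition of the Gamma function states, for $z\ne-1,-2,\dots$, that
\begin{equation}
q_n(z)\equiv n^z\prod_{j=1}^{n-1}\frac{j}{j+z}\longrightarrow\Gamma(1+z).
\label{gauss}
\end{equation}
As $|n^{\chi_m}|=1$, the difference between the $m$th term of the sum in Equation (\ref{exact}) and $n^{-\chi_m}\Gamma(1+\chi_m)/(1-\chi_m)$ tends to zero. The bound (\ref{bound}) does not depend on $n$, so it holds for both of these quantities. Dominated convergence gives
\begin{equation}
T_n+1=\frac{n}{\ln2}\,\big[\Phi(\log_2n)+o(1)\big],\qquad
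\Phi(x)=\sum_{m=-\infty}^{\infty}\frac{\Gamma(1+\chi_m)}{1-\chi_m}\,e^{-2\pi imx}.
\label{limit}
\end{equation}

Equations (\ref{total}), (\ref{stage1}) and (\ref{exact}) prove Equation (\ref{main1}). The function $\Phi$ is continuous and periodic, so $\Phi(\log_2(N+1))-\Phi(\log_2N)\to0$. Pairing the terms $m$ and $-m$ in Equation (\ref{limit}) then proves Equation (\ref{main2}). Finally, the reflection formula $|\Gamma(1+it)|^2=\pi t/\sinh\pi t$, for real $t$, gives the amplitudes in closed form:
\begin{equation}
\alpha_m=2\left[\frac{\pi m\omega}{(1+m^2\omega^2)\sinh\pi m\omega}\right]^{1/2}.
\label{alpha}
\end{equation}
With $\omega=9.06472\ldots$, we find $\alpha_1\approx1.084\times10^{-6}$. Since $t/(1+t^2)$ decreases for $t>1$, we also have $\alpha_{m+1}/\alpha_m\le e^{-\pi\omega/2}<7\times10^{-7}$, whence $\sum_{m\ge2}\alpha_m<10^{-12}$. This completes the proof.

As a check, for $n=2$ the right side of Equation (\ref{exact}) is $(2/\ln2)\sum_m(1+m^2\omega^2)^{-1}=\coth(\frac12\ln2)=3$. So $T_2=2$, the mean waiting time for two coins to disagree. Also, $\alpha_1/2$ agrees with the Fourier coefficient $0.542\times10^{-6}$ in Remark 5.5 of~\cite{janson}.

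We close this section with two supplements, neither of which is needed above. The first is that the same formula gives an explicit error bound. From the definition of $q_n$,
\begin{equation}
q_{n+1}(z)-q_n(z)=n^z\Big[\Big(1+\frac1n\Big)^z-1-\frac zn\Big]\prod_{j=1}^{n}\frac{j}{j+z}.
\end{equation}
Let $z=\chi_m\ne0$ and $n\ge3$. By Taylor's theorem, the bracket has modulus at most $|z||1-z|/(2n^2)$. The first three factors bound the product by $6/|z|^3$. Summing from $n$ onwards gives $|q_n(z)-\Gamma(1+z)|\le3|1-z|/[(n-1)|z|^2]$. The term $m=0$ has no error, and $\sum_{m\ne0}|\chi_m|^{-2}=(\ln2)^2/12$. Hence
\begin{equation}
\Big|T_n+1-\frac{n}{\ln2}\,\Phi(\log_2n)\Big|\le\frac{n\ln2}{4(n-1)}<0.26\qquad(n\ge3).
\label{error}
\end{equation}
By Equation (\ref{alpha}), $\Phi$ has a bounded derivative. The term $o(1)$ in Equation (\ref{main2}) is therefore $O(N^{-1}\log\log N)$.

The second supplement accounts for the constant found in~\cite{rd}. For $y>0$, summing geometric series gives $\sum_{n\ge2}p_n(u)(1+y)^{-n}=(1+y)u^2/[y(y+u)^2]$, for $0\le u\le1$. Equation (\ref{count}) then yields the generating function obtained there,
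\begin{equation}
\frac{y^2}{1+y}\sum_{n=2}^{\infty}\frac{T_n}{(1+y)^n}=\sum_{k=0}^{\infty}\frac{2^ky}{(1+2^ky)^2}.
\end{equation}
Including the terms with $k<0$ changes the right side by at most $y$, and makes it periodic in $\log_2y$. By the substitution $v=2^ky$, its $m$th Fourier coefficient is
\begin{equation}
\frac1{\ln2}\int_0^\infty\frac{v^{-\chi_m}\,dv}{(1+v)^2}=\frac{\Gamma(1-\chi_m)\Gamma(1+\chi_m)}{\ln2}.
\end{equation}
The first harmonic thus has absolute amplitude
\begin{equation}
\frac{2\,|\Gamma(1+\chi_1)|^2}{\ln2}=\frac{8\pi^2}{(\ln2)^2}\,\frac{e^{-2\pi^2/\ln2}}{1-e^{-4\pi^2/\ln2}}\approx7.05\times10^{-11}.
\label{gfamp}
\end{equation}
The last denominator differs from $1$ by less than $10^{-24}$, and without it this is the expression of Rajpal and Dhar. In passing from the generating function to $T_n$, they omit the factor $\Gamma(1+z)$ in $\sum_nn^zx^n\sim\Gamma(1+z)(1-x)^{-1-z}$. This factor is $1$ for the linear term, but has modulus about $4.5\times10^{-5}$ for $z=1\pm\chi_1$. Indeed, the amplitude in Equation (\ref{gfamp}) is exactly $|\Gamma(2-\chi_1)|$ times the absolute amplitude $\alpha_1/\ln2$ for $T_n/n$.

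\section{Summary and Discussion}
\label{s6}

We have found the mean duration of the second stage exactly, bounded that of the first, and deduced the log-periodic law for the total time, with all its amplitudes and phases. The second stage required a count of words, one integral and the bound (\ref{bound}).

It is useful to list the steps of earlier proofs that have disappeared. Janson~\cite{janson} works with a Poisson number of strings, and uses the key renewal theorem to replace the mean by a periodic function. He returns to fixed $n$ by monotonicity and Chernoff bounds. Here the periodic function is exact from the start, and $n$ is never random. Robert~\cite{robert} iterates a functional equation for the Poisson transform and inverts it by means of order statistics. He rewrites the result as an integral involving fractional parts, and compares this with a limiting integral. Finding the amplitude from there takes a further Fourier calculation. Here the Fourier calculation alone gives the exact mean, the limit and the amplitude. These methods have other merits: Janson's covers biased coins, and Robert's gives an integral representation of $\Phi$.

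The known routes to exact series first write the mean as an alternating binomial sum. This is then evaluated by contour integration~\cite{knuth,fs} or, as Kirschenhofer showed~\cite{kir}, by manipulating generating functions. Equation (\ref{beta}) bypasses the alternating sum. For related quantities, Burnol~\cite{burnol} has recently combined the beta integral with Mellin inversion, residues and uniform estimates of Gamma ratios to get expansions to all orders. We have not attempted such expansions.

Rajpal and Dhar also ask why the oscillations are so small. Equation (\ref{exact}) gives a simple picture. Going from $n$ to $n+1$ agents multiplies the modulus of the first harmonic of $(T_n+1)/n$ by $(1+\omega^2/n^2)^{-1/2}$. Each of roughly the first $\omega$ agents therefore damps it appreciably, and the total damping is exponentially small in $\omega$. By Equation (\ref{alpha}), it is $e^{-\pi\omega/2}$ up to a power of $\omega$, and for fair coins $\omega$ is about $9$. Forming the generating function applies this exponential factor a second time, which explains the much smaller number in Equation (\ref{gfamp}).

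\end{document}
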